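# ON-LINE EQUIVALENCE OF SMOOTH REGRESSION AND GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with equidistant design is compared with the white noise model when only on-line (non-anticipating) transformations of the data are allowed. The observations may be non-Gaussian and dependent. Their law is regular and known up to a scalar function with values in a compact interval and Hölder smoothness $\beta$. It is proven that, for $\beta>1/2$, each model can be transformed into the other on-line with vanishing error in total variation, out of an initial layer whose number of observations grows arbitrarily slowly. Hence on-line procedures transfer between the models for all bounded losses. The restriction $\beta>1/2$ is necessary.

## 1. Introduction.

Let an unknown function $f$ be observed at the points $t_i=i/n$ in independent noise of known density:

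$$X_i=f(t_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

We fix a nondegenerate compact interval $\Theta$. For $\beta=k+\alpha$, with $k$ an integer and $\alpha\in(0,1]$, let $\Sigma(\beta,L)$ be the class of functions $f:[0,1]\to\Theta$ with $|f^{(k)}(t)-f^{(k)}(s)|\le L|t-s|^\alpha$. Along with (1.1) we consider the more general model

$$P_f(X_i\in dx\mid X_1,\dots,X_{i-1})=p_i\big(x,f(t_i)\big)\,\nu(dx), \tag{1.2}$$

where the known densities $p_i(x,\theta)$ may depend on the past observations. If $I(\theta)$ is the Fisher information per observation, the accompanying white noise model is

$$dY(t)=\Gamma(f(t))\,dt+n^{-1/2}dW(t),\qquad \Gamma'(\theta)=\sqrt{I(\theta)}. \tag{1.3}$$

For white noise, Chow, Khasminskii and Liptser [4] constructed an on-line filter which tracks a signal and its derivatives at the optimal rate. Khasminskii and Liptser [12] obtained its counterpart for regression. They were guided by the asymptotic equivalence of the two models in Le Cam's sense, established by Brown and Low [2] for Gaussian noise and by Grama and Nussbaum [6] for exponential families (see [7] for general regular families).

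In [12] the equivalence serves only as an analogy, and the risk bound is proved anew. Indeed, Le Cam's transformations may use the whole sample, so they need not carry an on-line procedure into an on-line one. In the Gaussian case the transformations of [2] do respect time. The proofs in [6], [7], however, rest on the Hungarian construction, which depends on future observations. So do the dyadic quantile transformations of [1], [14].

Our goal is to show that the equivalence itself holds on-line. Regard the path of $Y$ on $[t_{i-1},t_i]$ as the $i$-th observation in (1.3), and denote the law of $Y$ by $Q_f$. For $1\le\ell\le n$, call a mapping *on-line with initial layer $\ell$* if its $i$-th output is a function of the first $\max(i,\ell)$ inputs and of an independent randomization. The mapping must not depend on $f$. Set

$$\Delta_n(\ell)=\max\Big\{\inf_\Psi\sup_{f\in\Sigma(\beta,L)}\|\Psi P_f-Q_f\|,\ \inf_\Psi\sup_{f\in\Sigma(\beta,L)}\|\Psi Q_f-P_f\|\Big\}, \tag{1.4}$$

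where the infima are taken over such mappings and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Thus $\Delta_n(n)$ is the usual Le Cam distance. Under regularity conditions we prove that $\Delta_n(\ell_n)\to0$ for every $\beta>1/2$ and every $\ell_n\to\infty$.

Comparison of sequential experiments was developed by Greenshtein [8] and Norberg [13]. Hirano and Porter [9] gave asymptotic representations for sequential decisions in local parametric problems. We know of no earlier global nonparametric result of this kind for non-Gaussian observations.

The proof starts from the Skorokhod embedding of the scores. Grama and Neumann [5] used this device to obtain a local, off-line equivalence for nonparametric autoregression with $\beta>5/2$. The embedding does not anticipate, but it runs on a random clock. A slow correction of the clock delays the signal, while a fast correction distorts its amplitude.

To avoid both losses, we distribute the Brownian time among finitely many independent Brownian motions, called *tapes*. The main tape receives almost all of the time and is kept almost on schedule. Each further tape receives a smaller share and absorbs slower fluctuations of the clock, at the price of a longer delay. A Gaussian observation is the *sum* of increments of all the tapes. The error caused by a delay is therefore multiplied by the share of its tape before it is squared. This gain brings the required smoothness down to $1/2$.

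Section 2 states the results. Section 3 contains auxiliary facts, and Section 4 the construction. The main estimates are derived in Section 5. The proofs are completed in Sections 6 and 7.

## 2. Properties of distance (1.4).

**2.1. Generic constant.** The letters $C$, $c$, $C_r$ denote positive constants which do not depend on $n$, $\ell$, $f$ or time indices. They may depend on $\beta$, $L$, $\Theta$, the model and the number $\varepsilon$ below, and $C_r$ also on $r$. An inequality containing $C_r$ is meant for every $r\ge2$.

**2.2. Assumptions.** The observations take values in a Polish space, $\nu$ is $\sigma$-finite, $p_i>0$, and all functions below are jointly measurable. The following conditions are assumed uniformly in $f\in\Sigma(\beta,L)$.

**(A1)** For almost every past there are numbers $\kappa_i$, $J_i(\theta)\in(0,\kappa_i]$ and a normalized score $s_i(x,\theta)$ with the following properties. Under $p_i(\cdot,\theta)$ the score has mean $0$, variance $1$ and $r$-th absolute moment at most $C_r$. For $\theta,\theta'\in\Theta$,

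$$\Big\|\sqrt{p_i(\cdot,\theta')}-\sqrt{p_i(\cdot,\theta)}\Big(1+\tfrac12(\theta'-\theta)J_i^{1/2}(\theta)s_i(\cdot,\theta)\Big)\Big\|_{L_2(\nu)}\le\kappa_i(\theta'-\theta)^2$$

and $|J_i(\theta')-J_i(\theta)|\le\kappa_i|\theta'-\theta|$. Moreover, $E_f\kappa_i^r\le C_r$.

**(A2)** There is a positive Lipschitz function $I$ on $\Theta$ such that, for $0\le j<i\le n$,

$$E_f\Big|\sum_{k=j+1}^i\Big(\frac{J_k(f(t_k))}{I(f(t_k))}-1\Big)\Big|^r\le C_r(i-j)^{r/2}.$$

**(A3)** For $m\le n^{1/3}$ there is a statistic $\zeta_m(X_1,\dots,X_m)\in\Theta$ with $E_f|\zeta_m-f(0)|^r\le C_rm^{-r/2}$.

For $\beta>1/2$ these conditions hold in the following cases (see Section 7).

*Example 1.* Model (1.1) with noise density $e^{-\psi}$, where $\psi\in C^2(\mathbb R)$, $\psi'(\xi_1)$ has all moments and $E\psi''(\xi_1)^2<\infty$. Here $I=I_\xi=E\psi'(\xi_1)^2$. Logistic, Student and Cauchy noises are included.

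*Example 2.* Independent observations from a nondegenerate one-parameter exponential family, in the natural or the mean parametrization, with $\Theta$ in the interior of the parameter set.

*Example 3.* The autoregression $X_i=f(t_i)X_{i-1}+\xi_i$, $X_0=1$, with $\Theta\subset(-1,1)$. The noise is as in Example 1 and has mean $0$, variance $1$ and all moments. Here $\Gamma(\theta)=\sqrt{I_\xi}\arcsin\theta$.

**2.3. Formulation of main results.**

**Theorem 2.1.** *Let $\beta>1/2$, $\bar\beta=\min(\beta,1)$, and let (A1)–(A3) hold. Then for every $\varepsilon>0$ and all $1\le\ell\le n$*

$$\Delta_n(\ell)\le C\Big(\ell^{-\frac14+\varepsilon}+n^{-\frac{2\bar\beta-1}{4\bar\beta+2}+\varepsilon}\Big). \tag{2.1}$$

*In particular, $\Delta_n(\ell_n)\to0$ whenever $\ell_n\to\infty$.*

An on-line procedure is an on-line mapping whose outputs are decisions. A composition of on-line mappings with layer $\ell$ is again such a mapping, which gives the following transfer principle.

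**Corollary 2.1.** *Under the assumptions of Theorem 2.1, every on-line procedure with layer $\ell$ in one of the models (1.2), (1.3) has an on-line counterpart with the same layer in the other. Their risks differ by at most the right-hand side of (2.1), for every $f\in\Sigma(\beta,L)$ and every loss with values in $[0,1]$ depending on $f$ and on the whole sequence of decisions. The same bound holds for the difference of the on-line minimax risks, and of the on-line Bayes risks.*

Remark 1. The corollary applies to tracking, extrapolation, stopping rules and confidence sequences, and it preserves constants as well as rates. For instance, in Example 1 the filter of [4] can be run on the transformed data. The law of its whole trajectory is then asymptotically the same as for the signal $f$ in white noise of intensity $(nI_\xi)^{-1/2}$. Our mappings do not use $L$, and those built for $\beta_0\in(1/2,1]$ serve all $\beta\ge\beta_0$. So adaptive procedures are transferred too.

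The next statement shows in what sense the theorem is sharp. Part 1 is the example of Brown and Low [2], and part 3 follows from a lower bound of Ray and Schmidt-Hieber [14].

**Proposition 2.1.**

1. *If $\beta\le1/2$ and $I$ is positive and continuous, then $\Delta_n(\ell)\ge c$ for all $\ell\le n$.*

*Let now $X_i$ be independent Poisson variables with means $f(t_i)$, let $\Theta=[1/2,2]$ and $L\ge5$.*

2. *For every fixed $\ell$, $\inf_{n\ge\ell}\Delta_n(\ell)>0$.*
3. *If $1/2<\beta\le1$, then $\Delta_n(\ell)\ge c\,n^{-\frac{2\beta-1}{4\beta+2}}$ for large $n$ and all $\ell\le n$.*

Remark 2. As noted in [12], on-line estimation has an inevitable boundary layer of about $n^{2\beta/(2\beta+1)}$ observations. For such $\ell$ and $\beta\le1$, the second term in (2.1) dominates. In the Poisson case, therefore, the on-line restriction costs at most a factor $n^\varepsilon$ in the Le Cam distance.

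Remark 3. For independent observations our smoothness and moment conditions on the densities are stronger than those of the off-line theorem in [7]. On the other hand, [7] does not cover dependent data such as Example 3; for off-line results on Gaussian locally stationary series see [3]. We do not treat vector-valued $f$, unknown noise laws, or decisions which affect later observations.

## 3. Notations and Preliminaries.

In Sections 3–6 we write $\beta$ for $\bar\beta$. This is harmless, since for $\beta>1$ the class is uniformly Lipschitz and only the Hölder bound of order $\bar\beta$ is used. Put $f(t)=f(1)$ for $t>1$ and $F_j=\Gamma(f(j/n))$, $j\ge0$, so that

$$|F_j-F_i|\le C(|j-i|/n)^\beta .$$

By $H(P,Q)$ we denote the $L_2$-distance between the square roots of the densities. Recall that $\|P-Q\|\le H(P,Q)$.

**3.1. Parameters.** We may assume $\varepsilon<1/2$. Fix an integer $K\ge2$ such that

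$$\eta=\frac1{2K+4}\quad\text{satisfies}\quad 6\beta\eta\le(2\beta-1)\varepsilon .$$

Set

$$N=n^{\frac{2\beta}{2\beta+1}},\qquad M=N^2/n=n^{\frac{2\beta-1}{2\beta+1}},\qquad m=\big\lfloor\min(M,\sqrt{\ell/2})\big\rfloor .$$

It suffices to prove that $\Delta_n(\ell)\le Cm^{-1/2+\varepsilon}$. This is trivial for bounded $m$, so *from now on $m$ exceeds a sufficiently large constant.* We have

$$m^2+m\le\ell,\quad m\le n^{1/3},\quad m^2\le N,\quad (m/n)^\beta\le N^{-1},\quad (N/n)^\beta=N^{-1/2}. \tag{3.1}$$

For $i\ge0$ define the nondecreasing sequences

$$w_i=i+m,\qquad v_i=\min(w_i,N),\qquad T_i=v_i^{\eta/10},\qquad \chi_i=\min(i/m,m).$$

For $i\le n$ we have $w_i\le2v_i^2$, because $n\le N^2$. Hence, for a sufficiently large fixed $r$,

$$\sum_{i\le n}w_iT_i^{-r}\le C/m. \tag{3.2}$$

By the choice of $\eta$,

$$\sum_{i\le n}v_i^{-2+6\eta}\le Cm^{-1+6\eta}+M^{-1+\frac{12\beta\eta}{2\beta-1}}\le Cm^{-1+2\varepsilon}. \tag{3.3}$$

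Following [2], replace the drift in (1.3) by $F_j$ on $(t_{j-1},t_j]$. This changes $Q_f$ by at most $Cn^{1/2-\beta}\le Cm^{-1/2}$. The normalized increments are then

$$Y_j=n\big(Y(t_j)-Y(t_{j-1})\big)=F_j+\epsilon_j,\qquad \epsilon_j\ \text{i.i.d. } \mathcal N(0,1), \tag{3.4}$$

and the path is restored from them on-line by inserting independent Brownian bridges. So we may work with (3.4) in place of (1.3).

**3.2. Embedding of one observation.** Let $p$ be a positive density, and let $s(x)$ have, under $p$, mean $0$, variance $1$ and moments bounded as in (A1). Denote the law of $s$ by $\mathsf G$. Draw a pair $(\alpha_-,\alpha_+)$ from the distribution

$$\mathsf G(\{0\})\,\delta_{(0,0)}+\frac{(y-x)\,\mathbf 1_{\{x<0<y\}}}{Es^+}\,\mathsf G(dx)\mathsf G(dy).$$

Let $e\in\mathbb R^{K+1}$ be a unit vector. Let $B=(B_0,\dots,B_K)$ be an independent standard Brownian motion plus a bounded deterministic drift $b(t)$. Let $\tau$ be the first time at which $\langle e,B\rangle$ hits $\{\alpha_-,\alpha_+\}$. Finally, draw $X$ from $p$ conditioned on $s(X)=\langle e,B(\tau)\rangle$.

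We call $\omega=(\alpha_\pm,\tau,B|_{[0,\tau]},X)$ a *piece* and denote its law by $\Pi_b$. By Skorokhod's theorem ([11], Chapter 14), under $\Pi_0$ we have $\langle e,B(\tau)\rangle\sim\mathsf G$ and $E\tau=1$. In particular, $X$ then has density $p$. For any $b$, the law of $(\tau,X)$ depends on $b$ only through $\langle e,b\rangle$.

**Lemma 3.1.** *Let $T\ge1$.*

1. *For every $b$, $E_{\Pi_b}(\tau^r+|s(X)|^r)\le C_r$ and $|E_{\Pi_b}\tau-1|\le CH(\Pi_b,\Pi_0)$.*
2. *If $|b(t)-b'(t)|\le\delta$ for $t\le T$, then $H(\Pi_b,\Pi_{b'})\le\delta\sqrt T+C_rT^{-r}$.*
3. *Let $p'$ be a density with $\|\sqrt{p'}-\sqrt p\,(1+us/2)\|_{L_2(\nu)}\le\delta$, where $|u|T\le1$. Let $d\Pi'=(p'/p)(X)\,d\Pi_0$. Then $H(\Pi_{ue},\Pi')\le\delta+2u^2T^2+C_rT^{-r}$.*

*Proof.* 1. By Hölder's inequality, $2Es^+=E|s|\ge(Es^4)^{-1/2}$. So all moments of $\alpha=\alpha_+-\alpha_-$ are bounded, and $|s(X)|\le\alpha$. Given $\alpha>0$, the increments of $\langle e,B\rangle$ over successive intervals of length $\alpha^2$ are independent normal variables of variance $\alpha^2$. Whatever its mean, each lies in $(-\alpha,\alpha)$ with probability less than $0.7$. Hence $\Pi_b(\tau>k\alpha^2\mid\alpha_\pm)\le0.7^k$, which gives the moment bound. The second bound follows from it by the Cauchy–Schwarz inequality.

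2. On $\{\tau\le T\}$ both laws are obtained from $B|_{[0,T]}$ by the same kernel. The Hellinger distance between the two laws of $B|_{[0,T]}$ is at most $\delta\sqrt T$. The event $\{\tau>T\}$ is controlled by part 1.

3. By Girsanov's theorem, $(d\Pi_{ue}/d\Pi_0)^{1/2}=\exp(us/2-u^2\tau/4)$, where $s=s(X)$. On $\{\tau\le T,\ |s|\le T\}$ this function differs from $1+us/2$ by at most $2u^2T^2$. On the complement, both functions have $L_2(\Pi_0)$-norm at most $C_rT^{-r}$, by part 1 applied to $\Pi_{ue}$ and $\Pi_0$. □

**3.3. Tapes and cells.** The tapes are indexed by $a=0,\dots,K$. Put

$$q_a(i)=v_i^{-(a+1)\eta},\qquad V_a(i)=v_i^{(a+2)\eta},$$

so that $q_a(i)\ge v_i^{-1/2+\eta}$ and $V_a(i)\le v_i^{1/2}$. Let $\Lambda_{-1}=0$, $\Lambda_a(i)=1-2q_a(i)$ for $0\le a<K$, and $\Lambda_K=1$. The *nominal share* and the *schedule* of tape $a$ are

$$\lambda_a(i)=\Lambda_a(i)-\Lambda_{a-1}(i)\in\big[\tfrac12v_i^{-a\eta},\,2v_i^{-a\eta}\big],\qquad S_a(i)=\sum_{k=1}^i\lambda_a(k).$$

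Tape $a$ is cut into consecutive *cells* $\mathcal C_a(j)=(U_a(j-1),U_a(j)]$, $j\ge1$, where $U_a(0)=0$. Their lengths $\pi_a(j)$ are as follows. For $j>m$, $\pi_a(j)=\lambda_a(j)$. For $j\le m$, $\pi_0(j)=1$ and $\pi_a(j)=0$ if $a\ge1$. Thus

$$\sum_a\pi_a(j)=1,\qquad |U_a(j)-S_a(j)|\le\min(m,2m^{1-a\eta}). \tag{3.5}$$

We say that $j$ is *$a$-near* to $i$ if

$$|S_a(j)-S_a(i)|\le10\big(m^{1-a\eta}+\chi_i+V_a(i)\big).$$

The next lemma says that the delay on each tape is harmless once it is weighted by the share of the tape.

**Lemma 3.2.** *If $j$ is $a$-near to $i$, then $c\le v_j/v_i\le C$ and*

$$v_i^{-a\eta}|F_j-F_i|\le Cv_i^{2\eta}/N .$$

*Proof.* Let $k=\max(i,j)$. The lower bound for $\lambda_a$ gives

$$|j-i|\le Cv_k^{a\eta}\big(m^{1-a\eta}+\chi_k+V_a(k)\big). \tag{3.6}$$

Since $a\eta\le1/2-2\eta$ and $\chi_k\le\sqrt k$, the right-hand side is at most $C(\sqrt{mw_k}+w_k^{1-2\eta})$. This is less than $w_k/2$ if $w_k/m$ exceeds a large constant. Otherwise $w_i,w_j\in[m,Cm]$. In both cases $w_i$ and $w_j$ are comparable, and hence so are $v_i$ and $v_j$.

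Now (3.6) yields $|j-i|\le Cv_i^{a\eta}(m+V_a(i))$. As $1/2<\beta\le1$,

$$v_i^{-a\eta}|F_j-F_i|\le C(m/n)^\beta+Cv_i^{(2\beta-1)a\eta+2\beta\eta}n^{-\beta}\le C(m/n)^\beta+Cv_i^{2\eta}N^{\beta-1/2}n^{-\beta}.$$

It remains to apply (3.1). □

## 4. Construction of the mappings.

The two directions are treated together, with the following notation.

* *Case I* (from $X$ to $Y$): $\varsigma=1$, $n'=n-m$, $i'=i+m$, $\omega_0=(X_1,\dots,X_m)$, and $c_0=\Gamma(\zeta_m)$.
* *Case II* (from $Y$ to $X$): $\varsigma=-1$, $n'=n$, $i'=i$, $\omega_0=(Y_1,\dots,Y_m)$, and $c_0$ is the mean of $Y_1,\dots,Y_m$, projected onto $\Gamma(\Theta)$.

In both cases

$$E|c_0-F_0|^r\le C_rm^{-r/2}. \tag{4.1}$$

**4.1. Recursion.** Tape $a$ carries a continuous path $Z_a$ with $Z_a(0)=0$. Step $i=1,\dots,n'$ produces a piece $\omega_i$, whose last component is $X_{i'}$, and advances the position on tape $a$ from $R_a(i-1)$ to $R_a(i)$. We also keep clock errors $D_a(i)$. Initially $R_a(0)=D_a(0)=0$. Let $\mathcal F_i=\sigma(\omega_0,\dots,\omega_i)$. The following quantities are computed before step $i$.

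*Pilot estimator.* Let $R=R_0(i-1)$. If $R<v_i/4$, set $c_i=c_0$. Otherwise let $c_i$ be the projection onto $\Gamma(\Theta)$ of

$$\frac4{v_i}\big(Z_0(R)-Z_0(R-v_i/4)\big).$$

Put $\widehat\theta_i=\Gamma^{-1}(c_i)$ and $A_i=J_{i'}(\widehat\theta_i)/I(\widehat\theta_i)$.

*Actual shares.* Put $\Phi_{-1}=0$ and

$$\Phi_a(i)=\begin{cases}\Lambda_a(i)-q_a(i),&D_a(i-1)>0,\\ \Lambda_a(i)+q_a(i),&D_a(i-1)\le0,\end{cases}\qquad \rho_a(i)=\Phi_a(i)-\Phi_{a-1}(i).$$

Then $\rho_a(i)\in[\frac12v_i^{-a\eta},4v_i^{-a\eta}]$ and $\rho(i):=\sum_a\rho_a(i)=1\pm q_K(i)$.

The piece $\omega_i$ is built as in Subsection 3.2, with

$$p=p_{i'}(\cdot,\widehat\theta_i),\qquad s=s_{i'}(\cdot,\widehat\theta_i),\qquad e_a=\sqrt{\rho_a(i)/\rho(i)}.$$

Its path $B$, of duration $\tau_i$, is tied to the tapes by the relation

$$Z_a\big(R_a(i-1)+\rho_a(i)A_it\big)-Z_a\big(R_a(i-1)\big)=c_i\rho_a(i)A_it+\sqrt{\rho_a(i)A_i}\,B_a(t),\quad t\le\tau_i. \tag{4.2}$$

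After the step we set $d_i=A_i\tau_i$, $R_a(i)=R_a(i-1)+\rho_a(i)d_i$ and

$$D_a(i)=\sum_{k=1}^i\big(\Phi_a(k)d_k-\Lambda_a(k)\big)-\varsigma z_a(i), \tag{4.3}$$

where

$$z_a(i)=3(a+1)\chi_i+4\big(V_a(i)-V_a(0)\big).$$

The offset $\varsigma z_a$ makes writing run ahead of the schedule in Case I, and makes reading run behind it in Case II.

**4.2. Mapping in Case I.** When $X_{i'}$ arrives, draw the rest of $\omega_i$ from $\Pi_0$ conditioned on $X=X_{i'}$. Write it on the tapes by (4.2). The output is

$$\widetilde Y_j=\sum_{a=0}^K\big(Z_a(U_a(j))-Z_a(U_a(j-1))\big),\qquad j\le n,$$

provided that $R_a(\max(j,\ell)-m)\ge U_a(j)$ for all $a$. Otherwise $\widetilde Y_j=0$. This mapping is on-line with layer $\ell$.

Let $\mathbf P$ be the law of $(\omega_0,\dots,\omega_{n'})$ so obtained. Write $\theta_i=f(t_{i'})$. Given $\mathcal F_{i-1}$, the piece $\omega_i$ has the law $\Pi'$ of Lemma 3.1, with $p'=p_{i'}(\cdot,\theta_i)$.

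For the analysis we introduce a comparison law $\mathbf Q$. Let $\omega_0$ have the same law as before. Let $W_0,\dots,W_K$ be standard Brownian motions, independent of each other and of $\omega_0$. The pieces are now *read*, by means of (4.2), from the tapes

$$dZ_a(x)=g_a(x)\,dx+dW_a(x). \tag{4.4}$$

The drift is defined step by step. During step $i$, for $x>R_a(i-1)$, it equals $g_a^{(i)}(x)$, where $g_a^{(i)}=F_i$ for $a\ge1$ and

$$g_0^{(i)}(x)=F_j-\frac1{\pi_0(j)}\sum_{a=1}^K\int_{\mathcal C_a(j)\cap[0,R_a(i-1)]}\big(g_a(y)-F_j\big)\,dy,\qquad x\in\mathcal C_0(j). \tag{4.5}$$

Thus the main tape compensates for the errors already recorded in the cells of the same number on the other tapes. All these drifts are bounded.

**4.3. Mapping in Case II.** For the analysis, continue the sequence (3.4) to all $j>n$. Using a Brownian bridge, turn $Y_{j+m}$ into a Brownian path of unit duration with drift $F_{j+m}$. Cut it into parts of durations $\pi_0(j),\dots,\pi_K(j)$, and place their increments in the cells $\mathcal C_0(j),\dots,\mathcal C_K(j)$. The resulting tapes have the form (4.4), with $W_a$ independent of each other and of $\omega_0$, and with

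$$g_a=g_a^{(i)}=F_{j+m}\quad\text{on }\mathcal C_a(j).$$

Read the pieces from these tapes by (4.2), and let $\mathbf Q$ be their law. The output is $\widetilde X_i=X_i$, provided that $R_a(i)\le U_a(\max(i,\ell)-m)$ for all $a$. Otherwise $\widetilde X_i$ is a fixed point. The tapes are read from left to right, so both this condition and the output are determined by $Y_1,\dots,Y_{\max(i,\ell)}$ and the randomization. Hence the mapping is on-line with layer $\ell$.

In this case the comparison law is $\mathbf P$. Under it, $\omega_0$ has the same law as under $\mathbf Q$, and $X_i$ has conditional density $p_i(\cdot,\theta_i)$, where $\theta_i=f(t_i)$. The rest of $\omega_i$ has the same conditional law, given $\mathcal F_{i-1}$ and $X_i$, as under $\mathbf Q$.

**4.4. Transition laws.** In both cases $(X_1,\dots,X_n)$ has law $P_f$ under $\mathbf P$.

Under $\mathbf Q$, given $\mathcal F_{i-1}$, the unread parts of $W_0,\dots,W_K$ are independent standard Brownian motions. Indeed, suppose this holds before step $i$. After the scaling in (4.2) these parts form a standard $(K+1)$-dimensional Brownian motion, for which $\tau_i$ is a stopping time given $\alpha_\pm$. The strong Markov property gives the claim for the next step.

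Consequently, under $\mathbf Q$ the conditional law of $\omega_i$ is $\Pi_b$, with

$$b_a(t)=\sqrt{\rho_a(i)A_i}\,\Big(g_a^{(i)}\big(R_a(i-1)+\rho_a(i)A_it\big)-c_i\Big). \tag{4.6}$$

Let $h_i$ be the Hellinger distance between the conditional laws of $\omega_i$ under $\mathbf P$ and $\mathbf Q$, and let $\mu_i=E_{\Pi_b}\tau$. Both are $\mathcal F_{i-1}$-measurable.

## 5. Upper bounds for one step and for the clock errors.

**5.1. Preliminaries.** Set $A_i^*=J_{i'}(\theta_i)/I(\theta_i)$ and introduce the events

$$G_i^1=\Big\{\kappa_{i'}\le T_i;\ \ \Big|\sum_{k=j+1}^i(A_k^*-1)\Big|\le T_i\sqrt{i-j}\ \text{ for all }0\le j<i\Big\},$$

$$G_i^2=\big\{|c_i-F_i|\le T_iv_i^{-1/2}\big\},$$

$$G_i^3=\Big\{\tau_i\le T_i;\ \ \Big|\sum_{k=j+1}^iA_k(\tau_k-\mu_k)\Big|\le T_i^2\sqrt{i-j}\ \text{ for all }0\le j<i\Big\}.$$

Let $\bar G_0$ be the whole space, and put

$$G_i=\bar G_{i-1}\cap G_i^1\cap G_i^2\in\mathcal F_{i-1},\qquad \bar G_i=G_i\cap G_i^3\in\mathcal F_i,\qquad G=\bar G_{n'}.$$

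We shall show that on $\bar G_k$

$$|D_a(k)|\le V_a(k),\qquad a=0,\dots,K. \tag{5.1}$$

By (4.3), $R_a-S_a=D_a-D_{a-1}+\varsigma(z_a-z_{a-1})$, where $D_{-1}=z_{-1}=0$. Since $5V_{a-1}\le V_a$, inequality (5.1) implies

$$3\chi_k+2V_a(k)-4V_a(0)\le\varsigma\big(R_a(k)-S_a(k)\big)\le3\chi_k+6V_a(k). \tag{5.2}$$

In particular, $|R_a(k)-S_a(k)|\le3\chi_k+6V_a(k)$.

The *reach* of step $i$ on tape $a$ is the interval $\big(R_a(i-1),\,R_a(i-1)+\rho_a(i)A_iT_i\big]$. If $\tau_i\le T_i$, it contains the part of the tape used in this step.

**5.2. Estimation of $h_i$ and $\mu_i$.**

**Lemma 5.1.** *Let $G_i$ occur, and let (5.1) hold for all $k<i$. Then*

$$h_i\le Cv_i^{-1+3\eta},\qquad|\mu_i-1|\le CT_i^2v_i^{-1/2}.$$

*Moreover, $|g_0^{(i)}(x)-F_j|\le CN^{-1/2}$ for every $x\in\mathcal C_0(j)$ within the reach of step $i$.*

*Proof.* For $k\le i$ we have $A_k\le CT_k$. So the reach of step $k$ on tape $a$ has length at most $CT_k^2\le V_a(k)$. By (3.5) and (5.2), if this reach meets $\mathcal C_a(j)$, then $j$ is $a$-near to $k$.

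We claim that

$$\sum_{a=0}^K\rho_a(i)\sup_x|g_a^{(i)}(x)-F_i|\le Cv_i^{2\eta}/N, \tag{5.3}$$

where the supremum is taken over the reach of step $i$ on tape $a$.

In Case II this follows from Lemma 3.2 and the bound $|F_{j+m}-F_j|\le C/N$.

In Case I only $a=0$ contributes. Let $x\in\mathcal C_0(j)$. By Lemma 3.2, $|F_j-F_i|\le Cv_i^{2\eta}/N$, and $v_j$ is comparable with $v_i$. In the integrals of (4.5) we have $g_a(y)=F_k$, where $k<i$ is a step whose reach meets $\mathcal C_a(j)$. Applying Lemma 3.2 to $j$ and $k$, we find

$$\pi_a(j)|F_k-F_j|\le Cv_k^{-a\eta}|F_k-F_j|\le Cv_i^{2\eta}/N .$$

Since $\pi_0(j)\ge1/2$, (5.3) follows.

The last assertion of the lemma is a consequence of (5.3) and Lemma 3.2 with $a=0$.

Now omit the index $i$, and put $u=J_{i'}^{1/2}(\widehat\theta)(\theta-\widehat\theta)$. Since $|\Gamma(\theta)-F|\le C/N$, on $G_i$ we have

$$|\theta-\widehat\theta|\le CTv^{-1/2},\qquad|u|\le CT^{3/2}v^{-1/2}.$$

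As $\Gamma'=\sqrt I$ is Lipschitz and $|\rho-1|=v^{-1/2+\eta}$,

$$\big|\sqrt{\rho A}\,(F-c)-u\big|\le C\sqrt A\,\big(|\rho-1|\,|F-c|+|\theta-\widehat\theta|^2+N^{-1}\big)\le CT^{1/2}v^{-1+2\eta}.$$

By (4.6),

$$b_a=\sqrt{\rho A}\,(F-c)\,e_a+\sqrt{\rho_aA}\,(g_a-F).$$

In Case I the second term vanishes for $a\ge1$, and we put $\widetilde b=b$. In Case II we put $\widetilde b=\langle e,b\rangle e$. The contribution of the second term to $\langle e,b\rangle$ is $\sqrt{A/\rho}\,\sum_a\rho_a(g_a-F)$. In both cases (5.3) gives

$$|\widetilde b(t)-ue|\le CT^{1/2}v^{-1+2\eta},\qquad 0<t\le T. \tag{5.4}$$

Further, $h\le H(\Pi_{\widetilde b},\Pi')$, where $\Pi'$ corresponds to $p'=p_{i'}(\cdot,\theta)$. In Case I this is an equality. In Case II, $h$ is the distance between the two conditional laws of $X_i$, and these are marginals of $\Pi_{\widetilde b}$ and $\Pi'$.

Apply parts 2 and 3 of Lemma 3.1 with $r=10/\eta$, together with (A1) and (5.4):

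$$h\le C\big(Tv^{-1+2\eta}+T|\theta-\widehat\theta|^2+u^2T^2+v^{-1}\big)\le Cv^{-1+3\eta}.$$

Finally, $\mu=E_{\Pi_{\widetilde b}}\tau$, and $|\widetilde b|\le CT^{3/2}v^{-1/2}$ on $(0,T]$. Parts 1 and 2 of Lemma 3.1 give $|\mu-1|\le CT^2v^{-1/2}$. □

**5.3. Estimation of $D_a(i)$.**

**Lemma 5.2.** *On $\bar G_i$, inequality (5.1) holds for all $k\le i$. Consequently, the conclusions of Lemma 5.1 hold on $G_i$.*

*Proof.* We use induction on $i$. The case $i=0$ is trivial. By the induction hypothesis, Lemma 5.1 applies to all steps $k\le i$. Write

$$d_k-1=A_k(\tau_k-\mu_k)+(A_k^*-1)+A_k(\mu_k-1)+(A_k-A_k^*).$$

The last two terms are at most $CT_k^3v_k^{-1/2}$ in absolute value, by Lemma 5.1 and (A1). Also $\sum_{k=j+1}^iv_k^{-1/2}\le3(i-j)v_i^{-1/2}$. Using $G_i^1$ and $G_i^3$ for the first two terms, we get for all $j<i$

$$\Big|\sum_{k=j+1}^i(d_k-1)\Big|\le CT_i^3\Big(\sqrt{i-j}+(i-j)v_i^{-1/2}\Big). \tag{5.5}$$

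By (4.3),

$$D_a(k)-D_a(k-1)=\Phi_a(k)(d_k-1)\mp q_a(k)-\varsigma\big(z_a(k)-z_a(k-1)\big),$$

with the upper sign when $D_a(k-1)>0$. Here $0\le z_a(k)-z_a(k-1)\le Cv_k^{-1/2}$. Indeed, $(a+2)\eta\le1/2$, and $\chi_k$ increases only for $k\le m^2$, where $v_k\le2m^2$.

Suppose that $D_a(i)>0$. Let $j<i$ be the last index with $D_a(j)\le0$, and put $y=i-j$. The upper sign is used for $j+2\le k\le i$. On this range $\Phi_a(k)$ is monotone, and it always lies in $(0,2)$. Summation by parts and (5.5) give

$$D_a(i)\le CT_i^3\big(\sqrt y+yv_i^{-1/2}\big)-yq_a(i)+2 .$$

Since $CT_i^3v_i^{-1/2}\le q_a(i)/2$, maximization over $y$ yields

$$D_a(i)\le CT_i^6/q_a(i)=Cv_i^{-2\eta/5}V_a(i)\le V_a(i).$$

If $D_a(i)\le0$, let $j<i$ be the last index with $D_a(j)>0$, or $j=0$ if there is none. The same argument bounds $-D_a(i)$. □

**5.4. Order of filling the cells.**

**Lemma 5.3.** *On $G$ the following statements hold.*

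1. *The conditions on $R_a$ in the definitions of $\widetilde Y_j$ and $\widetilde X_i$ are fulfilled.*
2. *In Case I, $\ \sum_{a=0}^K\int_{\mathcal C_a(j)}g_a(x)\,dx=F_j$ for all $j\le n$.*

*Proof.* 1. For $m^2\le k\le n'$ we have $\chi_k=m$ and $V_a(k)\ge2V_a(0)$. So (5.2) and (3.5) give

$$\varsigma\big(R_a(k)-U_a(k)\big)\ge2m.$$

Cells have length at most $1$. Hence $R_a(k)\ge U_a(k+m)$ in Case I, and $R_a(k)\le U_a(k-m)$ in Case II. Take $k=\max(j,\ell)-m$ in Case I and $k=\max(i,\ell)$ in Case II.

2. By part 1, all cells with numbers $j\le n$ are filled. In view of (4.5), it suffices to prove the following: if step $i$ uses a part of $\mathcal C_0(j)$, then $U_a(j)\le R_a(i-1)$ for every $a\ge1$.

For $j\le m$ this is clear, as $U_a(j)=0$. Let $j>m$. By (5.2),

$$S_0(j-1)\le U_0(j-1)\le R_0(i)\le S_0(i)+3\chi_i+6V_0(i).$$

Since $\lambda_0\ge1/2$, it follows that $j-(i-1)\le C(\chi_{i-1}+V_0(i-1))$. For $a\ge1$ we have $\lambda_a\le2m^{-\eta}$, and therefore

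$$S_a(j)-S_a(i-1)\le\chi_{i-1}+V_a(i-1).$$

The lower bound in (5.2) now gives $R_a(i-1)\ge S_a(j)-4V_a(0)$. On the other hand, $U_a(j)=S_a(j)-S_a(m)$, and

$$S_a(m)\ge\tfrac14m^{1-a\eta}\ge4m^{(a+2)\eta}=4V_a(0),$$

because $1-(2a+2)\eta\ge2\eta$. □

## 6. Proof of Theorem 2.1.

**Lemma 6.1.** *In both cases, $\ \mathbf Q(G^c)+\|\mathbf P-\mathbf Q\|\le Cm^{-1/2+\varepsilon}$.*

*Proof.* We use a stopping argument for conditional Hellinger distances, in the manner of [10]. Let $\mathbf Q'$ be the law which has the common distribution of $\omega_0$ and, at step $i$, uses the transition of $\mathbf Q$ on $G_i$ and that of $\mathbf P$ outside $G_i$. The laws $\mathbf Q'$ and $\mathbf Q$ agree on $\mathcal F_i$-measurable subsets of $\bar G_i$.

By Lemma 5.2, the $i$-th transitions of $\mathbf P$ and $\mathbf Q'$ are within Hellinger distance $\bar h_i=Cv_i^{-1+3\eta}$. Integrating successively over $\omega_{n'},\dots,\omega_1$, we see that the Hellinger affinity of $\mathbf P$ and $\mathbf Q'$ is at least $\prod_i(1-\bar h_i^2/2)$. So by (3.3)

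$$\|\mathbf P-\mathbf Q'\|\le\Big(\sum_i\bar h_i^2\Big)^{1/2}\le Cm^{-1/2+\varepsilon}. \tag{6.1}$$

Also $\|\mathbf Q-\mathbf Q'\|\le\mathbf Q(G^c)$. It remains to bound $\mathbf Q(G^c)$. The event $G^c$ is the union over $i$ of the events

$$\bar G_{i-1}\setminus G_i^1,\qquad\bar G_{i-1}\setminus G_i^2,\qquad G_i\setminus G_i^3 .$$

*Events of the first kind.* They are disjoint, and each has the same probability under $\mathbf Q$ and $\mathbf Q'$. By (A1), (A2) and Markov's inequality, $\mathbf P((G_i^1)^c)\le C_rw_iT_i^{-r}$. Hence, by (3.2) and (6.1), their union has $\mathbf Q$-probability at most $Cm^{-1/2+\varepsilon}$.

*Events of the second kind.* On $\bar G_{i-1}$, inequality (5.2) shows that $R=R_0(i-1)$ satisfies

$$|R-i|\le1+2im^{-\eta}+3i/m+6v_i^{2\eta}\le w_i/8 .$$

Thus $R\le2w_i$, and $R<v_i/4$ is possible only for $i\le m$. In that case $c_i=c_0$, and $G_i^2$ holds as soon as $|c_0-F_0|\le m^{-1/2+\eta/20}$. By (4.1), the last inequality fails with probability at most $C/m$.

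Let now $R\ge v_i/4$. By (3.5) and (5.2), every cell $\mathcal C_0(j)$ which meets $[R-v_i/4,R]$ has $|j-i|\le Cv_i\le CN$. So $|F_j-F_i|\le CN^{-1/2}$. The last assertion of Lemma 5.1, applied to the steps before $i$, gives $|g_0-F_i|\le CN^{-1/2}$ on this interval. Therefore $G_i^2$ holds as soon as

$$\sup_{v_i/4\le x\le2w_i}|W_0(x)-W_0(x-v_i/4)|\le\sqrt{T_iv_i}.$$

By the reflection principle, this fails with probability at most $Cw_ie^{-cT_i}$. By (3.2), the union of the events of the second kind has probability at most $C/m$.

*Events of the third kind.* Under $\mathbf Q$, the variables $\mathbf 1_{G_k^1}A_k(\tau_k-\mu_k)$, $k\le i$, are martingale differences. By Lemma 3.1 their $L_r$-norms are at most $C_rT_i$. By the Burkholder and Minkowski inequalities, their sum over $j<k\le i$ has $L_r$-norm at most $C_rT_i\sqrt{i-j}$. Together with the moment bound for $\tau_i$, this gives

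$$\mathbf Q(G_i\setminus G_i^3)\le C_rw_iT_i^{-r}.$$

By (3.2), the sum over $i$ is at most $C/m$. □

We can now finish the proof. In Case I, the variables

$$Y_j^\circ=F_j+\sum_{a=0}^K\big(W_a(U_a(j))-W_a(U_a(j-1))\big),\qquad j\le n,$$

have exactly the law (3.4). Indeed, the cells are nonrandom, they are disjoint on each tape, and the lengths of those with number $j$ add up to $1$. By Lemma 5.3, in the construction of $\mathbf Q$ we have $\widetilde Y=Y^\circ$ on $G$. The actual law of $\widetilde Y$ is its law under $\mathbf P$. So it differs from (3.4) by at most $\|\mathbf P-\mathbf Q\|+\mathbf Q(G^c)$.

In Case II, the actual law of $\widetilde X$ is its law under $\mathbf Q$. By Lemma 5.3, $\widetilde X=X$ on $G$, and $X$ has law $P_f$ under $\mathbf P$. So the same bound holds.

Lemma 6.1 and the reduction to (3.4) give $\Delta_n(\ell)\le Cm^{-1/2+\varepsilon}$, which implies (2.1). □

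## 7. Proof of Proposition 2.1 and verification of examples.

**7.1. Proof of Proposition 2.1.** 1. Let $\theta_0$ be an interior point of $\Theta$. For a small $c$, the functions $f_0\equiv\theta_0$ and $f_1(t)=\theta_0+cn^{-\beta}\sin^2(\pi nt)$ belong to $\Sigma(\beta,L)$. They agree on the design, so $P_{f_0}=P_{f_1}$. At the same time,

$$n\int_0^1\big(\Gamma(f_1)-\Gamma(f_0)\big)^2dt\ge cn^{1-2\beta}\ge c.$$

Hence $\Delta_n(\ell)\ge\frac12\|Q_{f_0}-Q_{f_1}\|\ge c$.

2. Consider only $f\equiv1$ and $f\equiv2$. The first $\ell$ outputs of an on-line mapping depend only on the first $\ell$ inputs. So $\Delta_n(\ell)$ is at least the Le Cam distance between two binary experiments which do not depend on $n$: one with $\ell$ Poisson observations and one with $\ell$ Gaussian observations. Binary experiments at distance zero have the same law of the likelihood ratio. Here one law is discrete and the other is continuous.

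3. Let $\Sigma'$ be the class of probability densities $f$ on $[0,1]$ with $1/2\le f\le2$, for which the sum of $2\|f\|_\infty$ and the $\beta$-Hölder seminorm is at most $5$. Then $\Sigma'\subset\Sigma(\beta,L)$. Apply Theorem 3 of [14] with the interior point $f\equiv1$. It states that, on $\Sigma'$ and for large $n$, the Le Cam distance between the Poisson process of intensity $nf$ and model (1.3) with $\Gamma(\theta)=2\sqrt\theta$ is at least $cn^{-(2\beta-1)/(4\beta+2)}$.

The variables $X_i$ form a sufficient statistic for the Poisson process with intensity $nf(t_i)$ on $(t_{i-1},t_i]$. The Hellinger distance between the two Poisson processes is at most $Cn^{1/2-\beta}$, which is of smaller order. It remains to note that $\Delta_n(\ell)\ge\Delta_n(n)$. □

**7.2. Examples.** For $m\le n^{1/3}$ and $\beta>1/2$ we have $\max_{k\le m}|f(t_k)-f(0)|\le Cm^{-1/2}$. This bounds the bias in (A3) in all three examples.

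In Example 1, the function $(e^{-\psi/2})''=(\psi'^2/4-\psi''/2)e^{-\psi/2}$ belongs to $L_2$. Taylor's formula gives (A1) with $J_i=I_\xi$ and $s_i=\psi'(x-\theta)/\sqrt{I_\xi}$. Condition (A2) is trivial. The function $\theta\mapsto E\arctan(\theta+\xi_1)$ has a derivative bounded away from zero on $\Theta$. To obtain (A3), project $m^{-1}\sum_{k\le m}\arctan X_k$ onto its range over $\Theta$ and invert.

In Example 2, $\sqrt{p(\cdot,\theta)}$ is twice continuously differentiable in $L_2(\nu)$. The Fisher information is smooth and positive, and the sufficient statistic has uniformly bounded moments on $\Theta$. This gives (A1) and (A2). Inverting the projected sample mean of the sufficient statistic gives (A3).

In Example 3, all moments of $X_i$ are bounded, because $\max_\Theta|\theta|<1$. Condition (A1) follows as in Example 1, with $J_i=I_\xi X_{i-1}^2$ and $\kappa_i=C(1+X_{i-1}^2)$. Put $I(\theta)=I_\xi/(1-\theta^2)$. Then

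$$\frac{J_k}{I(f(t_k))}-1=\big(X_{k-1}^2-X_k^2\big)+\big(2f(t_k)X_{k-1}\xi_k+\xi_k^2-1\big).$$

The first term telescopes and the second is a martingale difference, so (A2) follows from Burkholder's inequality.

For (A3), take the least squares estimator projected onto $\Theta$. Before projection, its error apart from the bias is $\sum_{k\le m}X_{k-1}\xi_k\big/\sum_{k\le m}X_{k-1}^2$. The numerator has $L_r$-norm at most $C_r\sqrt m$. By (A2), the denominator exceeds $m/2$ outside an event of probability at most $C_rm^{-r/2}$. Since $\Theta$ is bounded, (A3) follows. □
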